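# The Nah Bandit without a Preference Model: Catalog-Free Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Nah Bandit of Zhou, Cho and Wu, a user is influenced by a recommendation but may choose any option, and the provider sees the choice. The problem lies between supervised learning and bandits. This paper determines where, with no parametric model of preferences. Users may change arbitrarily over time, and the provider competes with $K$ arbitrary experts. We assume only that the extra demand created by recommending an option is at most a concave function $\delta$ of its baseline demand. For every $\delta$, we find the minimax regret up to universal constants once $K$ is polynomially large. Learning is possible in arbitrarily large catalogs exactly when $\delta(p)\to0$ as $p\to0$. For logit users whose odds are multiplied by $w\ge2$, the large-catalog regret over $T$ rounds is $\Theta(\sqrt{wT\ln K})$ if the provider wants its recommendations accepted. It is $\Theta((w\ln K)^{1/3}T^{2/3})$ for general losses, such as the emissions of the chosen route. For slates of any fixed size, we obtain regret $O(T^{3/4}(\ln K)^{1/4})$ in every catalog, and prove that the optimal exponent tends to $3/4$ as the slate grows.

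## I. Introduction

A driver who declines a suggested route still drives somewhere. The provider therefore learns more than the fact of a rejection. However, the suggestion also changes what the driver does, so the observed choice is a biased label. Zhou, Cho and Wu [1] called this setting the Nah Bandit, and gave empirical evidence that non-compliance feedback speeds up learning.

Their analysis leaves the size of this speed-up open. It scores every expert against the choice that was actually observed. Under anchoring, the user might have chosen differently had another expert been followed. If experts are scored against those counterfactual choices, the available guarantee is the bandit bound $O(\sqrt{AT\ln K})$ of EXP4 [3], where $A$ is the number of options. That bound ignores non-compliance feedback, and it is vacuous when $A\ge T$.

We show that the dependence on $A$ disappears when a recommendation can amplify demand but cannot create it from nothing. The resulting rate depends on the provider's objective. Table I gives the answer for the logit choice rule of [1], where a recommendation multiplies the weight of an option by $w=1+\kappa$.

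**Table I.** Minimax regret with many experts, up to constants and capped at $T$.

| Setting | Regret |
|---|---|
| Supervised learning | $\sqrt{T\ln K}$ |
| Nah Bandit, acceptance loss (this work) | $\sqrt{\min\{A,w\}\,T\ln K}$ |
| Nah Bandit, general loss (this work) | $\sqrt{T\ln K}+\min\{(\kappa\ln K)^{1/3}T^{2/3},\sqrt{AT\ln K}\}$ |
| Bandit | $\sqrt{AT\ln K}$ |

### A. Contributions

1. We characterize the minimax counterfactual regret of the Nah Bandit for every concave anchoring profile, both for the acceptance loss and for general known losses. The bounds have no logarithmic gaps, and the algorithms are explicit.
2. We separate acceptance from steering. In large catalogs, any fixed amount of logit anchoring raises the optimal exponent for steering from $1/2$ to $2/3$. The exponent for acceptance stays at $1/2$.
3. For logit users, we give a catalog-free algorithm for slates whose exponent is $3/4$ at every slate size. We prove that no smaller exponent works for all slate sizes.

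## II. Related Works

### A. Experts and Bandits

Hedge [2] has regret $O(\sqrt{T\ln K})$ with full feedback. With bandit feedback, the minimax rate is $\sqrt{AT\ln(K/A)}$ for $K\ge2A$ and large $T$ [4], [6]. Polynomial dependence on $A$ persists even when only one action per round is rewarded [7]. For adversarial logit users who can choose only among $m$ displayed items or leave, Chen, Han and Wang [8] obtain the rate $\min\{T,\sqrt{A^mT}\}$. Our bounds stay finite as $A$ grows.

### B. Learning from Non-compliance

Della Penna, Reid and Balduzzi [9] and Kallus [10] study bandits in which the action actually taken is observed. Agarwal, Gentile and Marinov [11] use user-supplied actions to impose a fidelity constraint. Their $T^{2/3}$ lower bound comes from a conflict between two objectives, whereas ours concerns a single loss. Pour, Mansouri and Ben-David [12] study learning with several correct answers. When one answer and the learner's correctness are revealed, their agnostic bound grows with the number of labels. We identify a condition on anchoring that removes this dependence.

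### C. Techniques

Our updates are related to Prod [13], Soft-Bayes [14] and implicit exploration [15]. Multiplicative weights are used to shrink a label set in [16], [17]. Sharing observations among actions comes from feedback graphs [18], and growing sets one item at a time comes from Apriori [19]. Our first lower bound uses the paired arms with random advice of Ito [5]; see also [6]. Our slate lower bound follows [8] in finding a hard mixture by duality. Here the mixture must also conceal information carried by choices outside the slate.

## III. Nah Bandit

### A. Definition

**Definition 1.** There are $A\ge2$ options and $K\ge2$ experts. In round $t\in[T]$, the provider sees the advice $a_t(e)\in[A]$ of each expert $e$ and a loss function $\ell_t(r,y)\in[0,1]$. The user has a hidden baseline choice $Y_t\in[A]$ and a hidden acceptable set $S_t\subseteq[A]$ containing $Y_t$. The provider recommends $r_t\in[A]$ or stays silent, written $r_t=\varnothing$. It observes $y_t=y_t(r_t)$, where
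$$y_t(r)=\begin{cases}r,& r\in S_t,\\ Y_t,&\text{otherwise},\end{cases}$$
and incurs the loss $\ell_t(r_t,y_t)$.

Thus the user either accepts or returns to the baseline. This is a form of the no-defiers condition of [20].

### B. Problem Formulation

The advice, the losses and the laws of $(Y_t,S_t)$ are arbitrary sequences fixed in advance. The pairs $(Y_t,S_t)$ are independent across rounds, and their laws are unknown. Contexts enter through the advice. With $\bar\ell_t(r)=\mathbb E\,\ell_t(r,y_t(r))$, the regret is
$$\mathrm{Reg}=\max_{e\in[K]}\ \mathbb E\sum_{t=1}^T\big[\bar\ell_t(r_t)-\bar\ell_t(a_t(e))\big].$$
Each expert is charged for the choices its own advice would have caused.

The *acceptance loss* is $\ell_t(r,y)=\mathbf 1\{r\ne y\}$, the loss analyzed in [1]. A *steering loss* depends only on $y$. A *general loss* is unrestricted.

## IV. A Nonparametric Anchoring Model

Define the baseline demand and the uplift of option $a$ by
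$$p_t(a)=\Pr(Y_t=a),\qquad u_t(a)=\Pr(a\in S_t,\ Y_t\ne a).$$

**Definition 2.** An *anchoring profile* is a concave nondecreasing function $\delta:[0,1]\to[0,1]$. Users obey it if $u_t(a)\le\delta(p_t(a))$ for all $t$ and $a$.

The profile $\delta\equiv0$ gives supervised learning, and $\delta\equiv1$ imposes no restriction. The provider knows $\delta$. Write $\delta_L=\delta(1/L)$. Concavity and monotonicity give
$$\delta(p)\le\delta_L(1+Lp).\tag{1}$$

A *logit user* with weights $p$ and boost $w=1+\kappa\ge1$ chooses $y$ with probability
$$q(y\mid r)=\frac{p(y)\,w^{\mathbf 1\{y=r\}}}{1+\kappa p(r)}.\tag{2}$$
This is the choice rule of [1], with $w=e^{\theta_{\rm rec}}$ and arbitrary utilities. To place it in Definition 1, add independent Gumbel noise to $\ln p(a)$. Let $Y$ be the maximizer, and let $S$ contain the options within $\ln w$ of the maximum. Logit users with boost at most $w$, and their mixtures, obey $\delta(p)=\min\{1,\kappa p\}$.

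In the *slate problem*, the provider and the experts recommend sets $R$ of at most $m$ options. Users are logit, and (2) becomes $q(y\mid R)=p(y)w^{\mathbf 1\{y\in R\}}/(1+\kappa p(R))$.

## V. Algorithms

Algorithms 1 and 2 occasionally *probe*. By default, a probe stays silent and returns the user's choice.

### A. Learning to Be Accepted

An option advised by little expert weight is rarely tried. If it is often acceptable, however, it must have some baseline demand. Algorithm 1 rewards acceptances and probe outcomes in the same way, so probes make up for the missing trials.

**Algorithm 1 (Credit the Choice).** Given $s\ge1$, set $\eta=\sqrt{\ln K/(2sT)}$ and $\rho=\eta s/(1+\eta s)$. Give every expert weight $1$. In each round:

1. Let $\alpha_t(a)$ be the fraction of weight on experts advising $a$.
2. With probability $\rho$, probe and credit the returned option. Otherwise recommend $r_t\sim\alpha_t$, and credit it if it is accepted.
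3. If $a$ was credited, multiply the weight of each expert advising $a$ by $1+\eta/\alpha_t(a)$.

### B. Learning to Steer

For general losses, we keep a short list of options that are tested individually. The other options have little uplift on average, so they can share observations. A second weight vector detects popular options missing from the list.

**Algorithm 2 (Shortlist).** Given $L\in[A]$, set $\eta=\sqrt{\ln K/(LT)}$ and $\rho=\min\{1,L\ln K/T\}$. Start with $P(e)=W(e)=1$. In each round:

1. Let $\alpha(a)$ and $\beta(a)$ be the fractions of $P$ and $W$ on experts advising $a$.
2. If at most $L$ options are advised, list them all. Otherwise find $h>0$ with $\sum_a\min\{\alpha(a),h\}=Lh$, and put $\omega(a)=\min\{\alpha(a),h\}/(Lh)$. List the options with $\alpha(a)>h$ or $\beta(a)\ge1/L$.
3. With probability $\rho$, probe. If the returned option is unlisted, double $W(e)$ for the experts advising it.
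4. Otherwise recommend $r_t\sim\alpha$ and multiply each $P(e)$ by $\exp(-\eta\hat\ell_t(a_t(e)))$, where
$$\hat\ell_t(a)=\frac{\ell_t(a,y_t)}{\alpha(r_t)}\times\begin{cases}\mathbf 1\{r_t=a\},&a\text{ listed},\\ \omega(r_t),&a\text{ unlisted}.\end{cases}$$

The number $h$ exists by continuity of $\sum_a\min\{\alpha(a)/h,1\}$.

### C. Recommending Slates

Items in a slate compete for the same user, so we now list sets of items. Let $R_t(e)$ be the slate advised by expert $e$.

**Algorithm 3 (Shortlist for Slates).** Set $L=\lceil(T/\ln K)^{1/4}\rceil$, $\gamma=2^{-m}L^{-2}$ and $\lambda=2^{-m-1}/L$. Start with $P(e)=W(e)=1$. In each round:

1. Average the normalized vectors $P$ and $W$. List a set $J$ if the experts with $J\subseteq R_t(e)$ have mass at least $1/L$ under this average.
2. Recommend each listed set as a probe with probability $\gamma$. With the remaining probability, follow an expert drawn in proportion to $P$.
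3. For listed $J$, put $\sigma(J)=(-1)^{|J\setminus I|}$ if a set $I\subseteq J$ was probed, and $\sigma(J)=0$ otherwise. Define
$$G_t(e)=\ell_t(R_t(e),y_t)\sum_{J\subseteq R_t(e)\text{ listed}}\sigma(J),\qquad X_t(e)=\sum_H(-1)^{|H|}\sigma(H).$$
The last sum is over listed $H$ such that $H\cup\{y_t\}$ is an unlisted subset of $R_t(e)$.
4. Multiply $P(e)$ by $1-\lambda G_t(e)$ and $W(e)$ by $1+\lambda X_t(e)$.

The list contains the empty set, is closed under subsets, and has at most $2^mL$ members. Hence the probability of a probe is at most $1/L$.

## VI. Regret Analysis

### A. Regret Bounds of the Algorithms

**Theorem 1 (Upper Bounds).** *Suppose users obey $\delta$, and let $L\in[A]$.*

*(a) For the acceptance loss, Algorithm 1 with the parameter and probe given in Appendix A satisfies*
$$\mathrm{Reg}\le4\sqrt{(1+L\delta_L)T\ln K}+T\delta_L\mathbf 1\{L<A\}.$$

*(b) For general losses, Algorithm 2 satisfies*
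$$\mathrm{Reg}\le4\sqrt{LT\ln K}+10\,T\delta_L\mathbf 1\{L<A\}.$$

The proof is in Appendix A. It also shows that silence is unnecessary for logit users, since a uniformly random recommendation can serve as the probe.

### B. Minimax Regret

Let $\mathcal R_{\rm acc}$ and $\mathcal R_{\rm gen}$ be the minimax regrets over users obeying $\delta$, for the acceptance loss and for general losses. The symbol $\asymp$ hides only universal constants. Theorem 2 is our main result, and is proved in Appendix B.

**Theorem 2 (Minimax Regret of the Nah Bandit).** *For every profile $\delta$, and all $A,T,K$ with $K\ge\max\{2^{20},\min\{A,T\}^6\}$,*
$$\mathcal R_{\rm acc}\asymp\min\Big\{T,\ \sqrt{T\ln K}+\max_{L\in[A]}\min\big\{T\delta_L,\sqrt{L\delta_LT\ln K}\big\}\Big\},$$
$$\mathcal R_{\rm gen}\asymp\min\Big\{T,\ \sqrt{T\ln K}+\max_{L\in[A]}\min\big\{T\delta_L,\sqrt{LT\ln K}\big\}\Big\}.$$
*The upper bounds hold for all $K\ge2$.*

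To read the formulas, imagine $L$ equally popular options. Recommending one changes a fraction $\delta_L$ of the choices. For acceptance, we only need to count these rare events. For steering, we must learn which alternatives were abandoned, and that signal is hidden in noise of constant variance.

**Corollary 1 (Logit Users).** *Under the same condition on $K$, the minimax regret against arbitrary sequences of logit users with boost $w=1+\kappa$ is of order $\min\{T,\sqrt{A_{\rm eff}T\ln K}\}$, where*
$$A_{\rm eff}=\begin{cases}\min\{A,w\},&\text{acceptance loss},\\ \min\{A,\ 1+(\kappa^2T/\ln K)^{1/3}\},&\text{general losses}.\end{cases}$$
*When $4\le(\kappa^2T/\ln K)^{1/3}\le A$, the second lower bound already holds for a fixed binary steering loss.*

**Corollary 2 (Catalog-Free Learning).** *Let $T^6\le K\le e^{o(T)}$. For either loss class, the supremum over $A$ of the minimax regret is $o(T)$ if and only if $\lim_{p\downarrow0}\delta(p)=0$.*

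Both corollaries are proved in Appendix C.

### C. Regret for Slates

**Theorem 3 (The Exponent $3/4$).**

*(a) For all $A,K,T,m$, general losses, and logit users with boosts at most $w$, Algorithm 3 satisfies*
$$\mathrm{Reg}\le C_{m,w}\,T^{3/4}(\ln K)^{1/4}.$$

*(b) Fix $w>1$ and integers $j\ge3$, $m\ge j(2j+1)$. For all large $T$, there are a finite catalog, a fixed loss and at most $T$ experts with the following property. Every algorithm has regret at least $c_{m,w}\,T^{(3j-3)/(4j-3)}$ on some sequence of logit users with boost $w$.*

The proofs are in Appendices D and E. With polynomially many experts, the optimal catalog-free exponent therefore lies between $3/4-O(m^{-1/2})$ and $3/4$.

### D. Comparison to Hedge and EXP4

For logit users and the acceptance loss, non-compliance feedback replaces $A$ by $\min\{A,w\}$ at every horizon. For general losses there are three regimes. The problem behaves like supervised learning until $T\approx\kappa^{-2}\ln K$. It has the $T^{2/3}$ rate until $T\approx A^3\kappa^{-2}\ln K$. After that, it is as hard as a bandit.

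Seeing the chosen option is essential. If only acceptance is observed, a user who always takes one unknown option forces regret $\Omega(\min\{A,T\})$ against the $A$ constant experts.

For slates, competing with all fixed slates costs $O_{m,w}(T^{3/4}(\ln A)^{1/4})$. When users are confined to the displayed items, it costs order $\min\{T,\sqrt{A^mT}\}$ [8].

## VII. Conclusion

The worst-case value of non-compliance feedback is governed by how much demand a recommendation can create for an unpopular option. In large catalogs, logit anchoring gives the exponents $1/2$ for acceptance, $2/3$ for steering, and $3/4$ in the limit of large slates.

Some limitations remain. Theorem 2 is tight only for polynomially large expert classes. The algorithms store a weight for each expert, and the tuning of Algorithms 1 and 2 uses $\delta$. For a fixed slate size $m\ge2$, we do not determine the exact exponent, and our constants grow rapidly with $m$. Theorem 3(b) uses a loss that penalizes certain slates, so pure steering losses may admit a better slate rate.

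## Appendix: Proof Details

We write $\mathbb E_t$ for expectation given the rounds before $t$, and often omit the index $t$.

### A. Proof of Theorem 1

**Part (a).** Let $g=p+u$ be the acceptance probability, and let $\pi$ be the law of the probe's output. Suppose that $g(a)\le s\pi(a)+\zeta$ for all options and rounds, where $\zeta\ge0$. We claim that
$$\mathrm{Reg}\le\sqrt{8sT\ln K}+\zeta T.\tag{3}$$

A credit multiplies the total weight by at most $1+\eta$. So the logarithm of the total weight grows in conditional expectation by at most $\eta[(1-\rho)\langle\alpha,g\rangle+\rho]$.

Fix an expert advising $a$. Since $\rho=(1-\rho)\eta s$, option $a$ is credited with probability
$$(1-\rho)[\alpha(a)g(a)+\eta s\pi(a)]\ge(1-\rho)(\alpha(a)+\eta)\min\{g(a),s\pi(a)\}.$$
Also $\ln(1+\eta/\alpha(a))\ge\eta/(\alpha(a)+\eta)$. Hence the expert's log weight grows in conditional expectation by at least $\eta(1-\rho)(g(a)-\zeta)$.

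The expert's weight never exceeds the total, which starts at $K$. Therefore
$$(1-\rho)\sum_t\big(g_t(a_t(e))-\zeta\big)\le\frac{\ln K}{\eta}+\rho T+(1-\rho)\,\mathbb E\sum_t\langle\alpha_t,g_t\rangle.$$
The last term is at most the provider's expected number of acceptances. Thus $\mathrm{Reg}\le\ln K/\eta+2\rho T+\zeta T$, and $\rho\le\eta s$ gives (3).

For $L<A$, use the silent probe, so $\pi=p$. By (1), we may take $s=1+L\delta_L$ and $\zeta=\delta_L$. For $L=A$, replace the probe's output by a uniform option with probability $1/2$. Then $\pi=(p+1/A)/2$, and (1) permits $s=2(1+A\delta_A)$ and $\zeta=0$.

**Part (b).** We use only that the probe has law $\pi\ge p/2$. Assume $L\ln K\le T$, since otherwise the bound is trivial. Set $\hat\ell_t=0$ in probe rounds.

Consider a round with no probe. At most $2L$ options are listed. Their estimates are unbiased and have second moments at most $1/\alpha(a)$.

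Suppose some advised option is unlisted. The distribution $\omega$ has entries at most $1/L$, so Jensen's inequality gives
$$\langle\omega,u\rangle\le\delta(\langle\omega,p\rangle)\le\delta_L.\tag{4}$$
Since $\Pr(y(r)\ne Y)=u(r)$, the estimate of an unlisted $a$ has mean within $\delta_L$ of $\mathbb E\,\ell(a,Y)$. Its bias is therefore at most $\delta_L+u(a)$ in absolute value.

Unlisted options satisfy $\alpha(a)=Lh\,\omega(a)\le\omega(a)$. By (4), the $\alpha$-weighted absolute bias is at most $2\delta_L$. These options have total $\alpha$-mass at most $Lh$, and their estimates have second moments at most $\sum_r\omega(r)^2/\alpha(r)\le1/(Lh)$. Hence $\mathbb E_t\langle\alpha,\hat\ell^2\rangle\le2L+1\le3L$.

For nonnegative estimates, exponential weights satisfies
$$\sum_t\big[\langle\alpha_t,\hat\ell_t\rangle-\hat\ell_t(a_t(e))\big]\le\frac{\ln K}\eta+\frac\eta2\sum_t\langle\alpha_t,\hat\ell_t^2\rangle.$$
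Let $I_t$ indicate that $a_t(e)$ is unlisted. The regret against $e$ is then at most
$$\rho T+\frac{\ln K}{\eta}+\frac32\eta LT+3T\delta_L+\mathbb E\sum_tI_t\,u_t(a_t(e)).\tag{5}$$

It remains to bound the last term. Each probe multiplies $\sum_eW(e)$ by at most $1+1/L$. If there are $N$ probes and $W(e)$ is doubled $D$ times, then $2^D\le K(1+1/L)^N$. Since $\mathbb EN=L\ln K$,
$$\frac\rho2\,\mathbb E\sum_tI_t\,p_t(a_t(e))\le\mathbb ED\le\frac{2\ln K}{\ln2}.$$
Thus $\mathbb E\sum_tI_tp_t(a_t(e))\le6T/L$. By (1), the last term of (5) is at most $7T\delta_L$. The first three terms total at most $4\sqrt{LT\ln K}$. If $L=A$, all advised options are listed and there is no bias. ∎

**Logit users without silence.** Probe by recommending a uniform option and returning the user's choice. Then $\pi\ge g/A$, and Jensen's inequality gives $\pi\ge p/(1+\kappa/A)$. Since $g\le wp$, (3) holds with $s=2\min\{A,w\}$ and $\zeta=0$. Part (b) applies when $A\ge\kappa$. When $A<\kappa$, only $L=A$ gives a nontrivial bound, and its proof does not use the probe's law.

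### B. Proof of Theorem 2

We first prove a lemma that allows each observation to carry information about every option. Suppose the catalog includes $k$ pairs of options $(i,\sigma)$, with $i\in[k]$ and $\sigma=\pm1$.

**Lemma 1 (Hidden Expert).** *Let $n\ge\max\{2^{16},k^5\}$, and fix a loss. Suppose that for each $i\in[k]$ and $\xi=\pm1$ there is a user law $Q^{i,\xi}$ with choice probabilities $q_0(y\mid r)+\xi d_i(y\mid r)$. Assume:*

1. *Under $Q^{i,\xi}$, recommending $(i,\sigma)$ has mean loss $\ell_0-\Delta\sigma\xi$, where $\Delta\ge0$. Every other action, including silence, has mean loss at least $\ell_0$.*
2. *For every action $r$, the numbers $\chi_i(r)=\sum_yd_i(y\mid r)^2/q_0(y\mid r)$ satisfy $\sum_i\chi_i(r)\le\chi$.*

*If $16\chi T\le k\ln n$, every algorithm has regret at least $\Delta T/2$ on some sequence of these laws, with $kn$ experts.*

*Proof.* Assign $n$ experts to each pair. An expert $e$ of pair $i$ advises $(i,\xi_{e,t})$, where all the signs are independent and uniform. Under $\mathbb P_e$, the user in round $t$ has law $Q^{i,\xi_{e,t}}$. Under $\mathbb P_0$, choices follow $q_0$.

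Let $\Lambda_e(t)$ be the likelihood ratio of $\mathbb P_e$ to $\mathbb P_0$ after $t$ rounds. Let $\tau_e$ be the first time it exceeds $\sqrt n$. Define
$$M_e(t)=\Lambda_e(t-1)\mathbf 1\{\tau_e\ge t\},\quad Z_i(t)=\frac1n\sum_{e\in i}M_e(t)\xi_{e,t},\quad U_i(t)=\frac1n\sum_{e\in i}\Lambda_e(t\wedge\tau_e).$$
We have $M_e\le\sqrt n$ and $\mathbb E_0M_e\le1$. The current signs are independent of the past, so $\mathbb E_0Z_i(t)^2\le n^{-1/2}$.

Under $\mathbb P_0$, $U_i$ is a martingale with mean $1$ and increments $Z_i(t)\,d_i(y_t\mid r_t)/q_0(y_t\mid r_t)$. Its variance is thus at most $\chi Tn^{-1/2}$. Since $k\chi T\le k^2\ln n/16\le\sqrt n$,
$$\mathbb E_0\max_iU_i(t)\le1+\Big(\sum_i\operatorname{Var}_0U_i(t)\Big)^{1/2}\le2.$$

Let $D_e$ be the KL divergence of $\mathbb P_e$ from $\mathbb P_0$ on the history stopped at $\tau_e\wedge T$. The chain rule and the bound $\mathrm{KL}\le\chi^2$ give $D_e\le\sum_t\mathbb E_0[M_e(t)\chi_i(r_t)]$. Therefore
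$$\frac1{kn}\sum_eD_e\le\frac1k\sum_t\mathbb E_0\sum_iU_i(t-1)\chi_i(r_t)\le\frac{2\chi T}k\le\frac{\ln n}8.$$
Ville's inequality gives $\mathbb P_0(\tau_e\le T)\le n^{-1/2}$. By data processing, $\mathbb P_e(\tau_e\le T)\ln\sqrt n\le D_e+\ln2$. So the average of $\mathbb P_e(\tau_e\le T)$ over $e$ is at most $3/8$.

Put $\sigma_{i,t}=\sigma$ if $r_t=(i,\sigma)$, and $\sigma_{i,t}=0$ if $r_t$ is outside pair $i$. Splitting according to whether $\tau_e<t$,
$$\frac1{kn}\sum_i\sum_{e\in i}\mathbb E_e[\sigma_{i,t}\xi_{e,t}]\le\frac38+\frac1k\sum_i\mathbb E_0|Z_i(t)|\le\frac38+n^{-1/4}<\frac12.$$
Under $\mathbb P_e$, expert $e$ has mean loss $\ell_0-\Delta$ in each round. Averaged over $e$, the provider has mean loss at least $\ell_0-\Delta/2$. Some choice of $e$ and of the signs therefore gives the claimed regret. ∎

Take $K\ge2^{20}$, $k\le K^{1/6}$ and $n=\lfloor K/k\rfloor$. The lemma applies, and $\ln n\ge\frac12\ln K$. Extra experts copy an existing one, and unused options are never chosen. In each instance below, we take the largest $\varepsilon\in[0,1]$ allowed by the lemma.

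**Instance I (logit, acceptance).** Let $k\le\min\{w,A/2\}$. Draw $\tau\in\{\pm1\}^k$ with density $1+\varepsilon\xi\tau_i$ relative to the uniform law. The logit user puts weight $1/k$ on each $(j,\tau_j)$.

Here $\Delta=\varepsilon w/(2(k+\kappa))\ge\varepsilon/4$ and $|d_i|\le\varepsilon q_0$. If $r$ is outside pair $i$, then $d_i$ is supported on that pair, which is chosen with probability at most $1/k$. So $\chi=2\varepsilon^2$ is valid, and
$$\mathrm{Reg}\gtrsim\min\{T,\sqrt{kT\ln K}\}.\tag{6}$$
For $k=1$ there is no uplift, so this case obeys every profile.

**Instance II (any profile, acceptance).** Let $L=2k\le A$ and $\delta_L>0$. Draw $\tau$ as above, and draw $Y$ independently and uniformly from the $L$ paired options. With probability $\delta_L$, let $S=\{Y\}\cup\{(j,\tau_j):j\in[k]\}$. Otherwise let $S=\{Y\}$. This law obeys $\delta$.

Under $q_0$, a paired option is accepted with probability $g=1/L+(1-1/L)\delta_L/2$. We have $\Delta=\varepsilon(1-1/L)\delta_L/2$. After a rejection the choice is uniform on the other $L-1$ options, and $d_i=0$ unless $r$ is in pair $i$. Since $g\ge\delta_L/2$ and $1-g\ge1/4$,
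$$\sum_i\chi_i(r)\le\frac{\Delta^2}{g(1-g)}\le\frac{8\Delta^2}{\delta_L}.$$
Hence
$$\mathrm{Reg}\gtrsim\min\{T\delta_L,\sqrt{L\delta_LT\ln K}\}.\tag{7}$$

**Instance III (logit, steering).** Let $L=4k\le A$. Add to the pairs two groups $F_+$ and $F_-$ of $k$ options each. Draw $(\tau,b)\in\{\pm1\}^{k+1}$ with density $1+\varepsilon\xi\tau_ib$. The logit user puts weight $1/(2k)$ on each $(j,\tau_j)$ and on each member of $F_b$. The loss is $\mathbf 1\{y\in F_+\}$.

Put $D=\kappa/(L+2\kappa)\le1/2$. Recommending $(j,\sigma)$ gives
$$\Pr(y\in F_{b'})=\tfrac14-D\Pr(b=b',\ \tau_j=\sigma).$$
Every other action has mean loss at least $1/4$. So condition 1 holds with $\ell_0=(1-D)/4$ and $\Delta=\varepsilon D/4$.

For condition 2, there are three cases.

- If $r=(j,\sigma)$, the probabilities of paired options depend only on the law of $\tau$, which is uniform. The group probabilities are at least $1/8$ under $q_0$. They change by $\pm\Delta$ if $j=i$ and are unchanged otherwise. Choices within a group are uniform, so $\sum_i\chi_i(r)\le16\Delta^2$.
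- If $r\in F_+\cup F_-$, then $d_i$ is supported on pair $i$, whose probability is at most $1/(2k)$. There $|d_i|/q_0=\varepsilon\kappa/(4k+\kappa)\le8\Delta$. So $\sum_i\chi_i(r)\le32\Delta^2$.
- For silence and unused options, $d_i=0$.

Since $D\ge\frac13\min\{1,\kappa/L\}$,
$$\mathrm{Reg}\gtrsim\min\{T,\ T\kappa/L,\ \sqrt{LT\ln K}\}.\tag{8}$$
Under each mixture $Q^{i,\xi}$, all $L$ options have baseline demand exactly $1/L$ and uplift at most $\kappa/L$. Choosing $\kappa=L\delta_L$ makes the instance obey any given $\delta$.

**Completing the proof.** Put $v_L=\delta_L$ for acceptance and $v_L=1$ for general losses. Define
$$f(L)=T\delta_L,\qquad h(L)=\sqrt{Lv_LT\ln K},\qquad M=\max_{L\in[A]}\min\{f(L),h(L)\}.$$

For the lower bounds, note that $f$ is nonincreasing and $h(T)\ge f(T)$. So the maximum is attained at some $L\le\min\{A,T\}\le K^{1/6}$. Instance I with $k=1$ gives $\min\{T,\sqrt{T\ln K}\}$, which also covers $L\le3$ up to a constant. A larger $L$ can be rounded down to a multiple of $4$ at a constant cost. Then (7) or (8) gives $\mathrm{Reg}\gtrsim M$.

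For the upper bounds, apply Theorem 1. If $h\le f$ throughout $[A]$, take $L=A$, for which $h(A)\le M$. Otherwise take the first $L$ with $h(L)>f(L)$. Then $f(L)\le M$. If $L=1$, then $h(L)\le\sqrt{T\ln K}$. If $L>1$, then $h(L)\le\sqrt2\,h(L-1)\le\sqrt2M$. Finally, regret never exceeds $T$. ∎

### C. Proofs of Corollaries 1 and 2

Instances I and III are mixtures of logit users with boost $w$. By averaging, we can fix the draws of $\tau$ and $b$ in advance and obtain a hard sequence of individual logit users.

For acceptance, combine the last paragraph of Appendix A with (6), taking $k=\lfloor\min\{w,A/2,T\}\rfloor$.

For general losses, use $\delta_L=\min\{1,\kappa/L\}$. By (6) and (8), the second formula of Theorem 2 also holds within the logit class. The terms $T\kappa/L$ and $\sqrt{LT\ln K}$ cross at $L=(\kappa^2T/\ln K)^{1/3}$. Restricting this value to $[1,A]$ and rounding gives $A_{\rm eff}$. When it lies in $[4,A]$, Instance III alone suffices. This proves Corollary 1.

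If $\delta(0+)=0$, apply Theorem 1(b) with $L=\min\{A,\lceil\sqrt{T/\ln K}\rceil\}$ to get regret $o(T)$. If $\delta(0+)>0$, take $L=A=T$ in Theorem 2 to get regret $\Omega(\delta(0+)T)$. This proves Corollary 2. ∎

### D. Proof of Theorem 3(a)

Constants $C$ depend only on $m$ and $w$. Assume $T\ge\ln K$, since otherwise the claim is trivial.

**Interactions.** Fix a round with boost $1+\kappa_t\le w$. Write $\theta_a=\kappa_tp(a)$, $\theta(J)=\sum_{a\in J}\theta_a$ and $\theta^J=\prod_{a\in J}\theta_a$. Define
$$\hat q_J(y)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}q(y\mid I),\qquad\text{so that}\qquad q(\cdot\mid R)=\sum_{J\subseteq R}\hat q_J.$$
Also define
$$D(J)=\sum_{I\subseteq J}\frac{(-1)^{|I|}}{1+\theta(I)}=\int_0^\infty e^{-x}\prod_{a\in J}(1-e^{-x\theta_a})\,dx.$$
The inequalities $ze^{-z}\le1-e^{-z}\le z$ give
$$w^{-|J|-1}\theta^J\le D(J)\le|J|!\,\theta^J.\tag{9}$$

We have $q(y\mid I)=(p(y)+\theta_y\mathbf 1\{y\in I\})/(1+\theta(I))$. The first summand contributes $(-1)^{|J|}p(y)D(J)$ to $\hat q_J(y)$. The second contributes nothing if $y\notin J$. If $y\in J$, the same integral representation bounds its contribution in absolute value by $\theta_yD(J\setminus\{y\})$. Thus
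$$\|\hat q_J\|_1\le2|J|!\,\theta^J,\qquad(-1)^{|H|}\hat q_H(a)=p(a)D(H)\quad(a\notin H).\tag{10}$$

**Bias.** Let $b_t(e)=\sum p(a)D(H)$, summed over pairs $(H,a)$ such that $H$ is listed and $H\cup\{a\}$ is an unlisted subset of $R_t(e)$. For listed $J$, we have $\mathbb E_t[\sigma(J)\mathbf 1\{y_t=a\}]=\gamma\hat q_J(a)$. Hence $\mathbb E_tX_t(e)=\gamma b_t(e)$.

Every unlisted $J\subseteq R_t(e)$ contains a minimal unlisted set $H\cup\{a\}$, with $H$ listed. By (9), $\theta^J\le Cp(a)D(H)\le Cb_t(e)$. With (10), this gives
$$\big|\gamma^{-1}\mathbb E_tG_t(e)-\bar\ell_t(R_t(e))\big|\le\sum_{J\subseteq R_t(e)\text{ unlisted}}\|\hat q_J\|_1\le Cb_t(e).\tag{11}$$

Let $Q_t$ be either normalized weight vector. The experts whose slates contain a given unlisted set have $Q_t$-mass less than $2/L$. By (9),
$$\langle Q_t,b_t\rangle\le\frac2L\sum_{|H|<m}D(H)\le\frac2L\sum_{i<m}\kappa_t^i\le\frac CL.\tag{12}$$

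**Weights.** Let $(V,Q)$ be $(X,W)$ or $(-G,P)$, with $Q$ normalized. Then $|V_t(e)|\le2^m$, and $V_t(e)=0$ unless a subset of $R_t(e)$ is probed. So $\mathbb E_tV_t(e)^2\le8^m\gamma$.

Compare the weight of $e$ with the total weight, using $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$. This gives
$$\frac1\gamma\,\mathbb E\sum_t\big[V_t(e)-\langle Q_t,V_t\rangle\big]\le\frac{\ln K}{\lambda\gamma}+8^m\lambda T\le CB,\qquad B=L^3\ln K+\frac TL.\tag{13}$$

Taking $V=X$ and using (12) gives $\mathbb E\sum_tb_t(e)\le CB$. Now take $V=-G$. By (11) and (12), replacing estimates by true losses costs at most $CB$ for both the expert and the provider. Probes add at most $T/L$. Hence $\mathrm{Reg}\le CB\le C'T^{3/4}(\ln K)^{1/4}$. ∎

### E. Proof of Theorem 3(b)

Let $d=2j$, and let $\mathcal C$ be the family of subsets of $[d]$ of size one or two. Thus $|\mathcal C|=j(2j+1)\le m$. The *scope* of a subfamily is its union.

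A *type* is a vector $\theta\in[0,\infty)^{\mathcal C}$ with $\theta(\mathcal C)\le\kappa$ whose support consists of pairwise disjoint sets. Its scope is that of its support. It is *small* if its scope has at most $j$ elements. For $Z\subseteq\mathcal C$ and $c\in\mathcal C$, put
$$h_{Z,c}(\theta)=\frac{\theta_c}{1+\theta(Z)}.$$
Let $\mathcal Z$ consist of the families $Z_J=\{c:c\subseteq J\}$ for $J\subseteq[d]$, together with all families whose scope has at most $j-2$ elements.

**Lemma 2 (Concealed Interaction).** *There are finitely supported distributions $\mu^+$ and $\mu^-$ on types, with $\mu^-$ supported on small types, such that every $h_{Z,c}$ with $Z\in\mathcal Z\setminus\{\mathcal C\}$ has the same mean under both, while $\sum_ch_{\mathcal C,c}$ has a strictly larger mean under $\mu^+$.*

*Proof.* **Step 1.** We claim that if $f=\sum_{Z\in\mathcal Z,\,c}\lambda_{Z,c}h_{Z,c}$ is nonnegative on all types and zero on small types, then it is zero on all types.

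Suppose not. Choose an inclusion-minimal scope $G$ of a type with $f\ne0$. Then $|G|\ge j+1\ge4$. For a partition $\mathcal P\subseteq\mathcal C$ of $G$, restrict $f$ to the variables $(\theta_c)_{c\in\mathcal P}$. By minimality, this rational function vanishes when any variable is zero. So its Taylor series at the origin contains only monomials $\theta^\alpha$ with all $\alpha_c\ge1$.

Such a monomial occurs in $h_{Z,c}=\theta_c\sum_{i\ge0}(-\theta(Z))^i$ only if $c\in\mathcal P$ and $Z\supseteq\mathcal P\setminus\{c\}$. The scope of $Z$ then has at least $j-1$ elements, so $Z=Z_J$ with $J\supseteq G\setminus c$. If $\alpha_c\ge2$, we also need $J\supseteq G$. Define
$$a_c=\sum_{J\supseteq G\setminus c}\lambda_{Z_J,c},\qquad b_c=\sum_{J\supseteq G}\lambda_{Z_J,c}.$$
These numbers do not depend on $\mathcal P$. The coefficient of $\theta^\alpha$ in $f$ is
$$(-1)^{|\alpha|-1}\frac{(|\alpha|-1)!}{\alpha!}\Big(\sum_{c:\,\alpha_c=1}a_c+\sum_{c:\,\alpha_c\ge2}\alpha_cb_c\Big).\tag{14}$$

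Write $a(\mathcal P)=\sum_{c\in\mathcal P}a_c$. Dividing $f$ by $\prod_c\theta_c$ and letting $\theta\to0$ gives $(-1)^{|\mathcal P|-1}a(\mathcal P)\ge0$.

Since $|G|\ge4$, any $\mathcal P$ has two disjoint pairs of points, each of which is a block or a union of two singleton blocks. Splitting or merging these pairs gives four partitions, including $\mathcal P$, with
$$a(\mathcal P_{00})+a(\mathcal P_{11})=a(\mathcal P_{01})+a(\mathcal P_{10}).$$
By parity, the terms on one side are nonnegative and those on the other are nonpositive. Hence $a(\mathcal P)=0$ for every $\mathcal P$.

Next fix $c\subseteq G$ in $\mathcal C$ and a partition $\mathcal P\ni c$. Divide $f$ by the product of the other variables and let them tend to zero. The result is a power series in $\theta_c$ that is nonnegative for small $\theta_c>0$. By (14), it has no terms of degree below two. Its coefficient of degree $i\ge2$ is a positive multiple of $(-1)^{|\mathcal P|+i}(ib_c-a_c)$.

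Since $|G\setminus c|\ge2$, both parities of $|\mathcal P|$ are available. The quadratic term therefore forces $2b_c=a_c$, and the cubic term then forces $3b_c=a_c$. So $a_c=b_c=0$. All coefficients (14) vanish, contradicting the choice of $G$.

**Step 2.** Let $v(\theta)=(h_{Z,c}(\theta))_{Z\in\mathcal Z,\,c\in\mathcal C}$, and let $V$ be the span of these vectors. Consider the convex cone generated by all $v(\theta)$, and by $-v(\theta)$ for small $\theta$. By Step 1, no nonzero linear functional on $V$ is nonnegative on this cone. Since $V$ is finite-dimensional, the cone equals $V$.

On $V$, the functional $\sum_cv_{\mathcal C,c}$ is not a linear combination of the coordinates with $Z\ne\mathcal C$. To see this, give every singleton the value $x$ and every pair the value $0$. The functional becomes $dx/(1+dx)$. Each of the other coordinates is $0$ or $x/(1+ix)$ with $i<d$, and so has no pole at $-1/d$.

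Hence some $v\in V$ has $\sum_cv_{\mathcal C,c}=1$ and $v_{Z,c}=0$ for $Z\ne\mathcal C$. Write $v=\int v(\theta)\,d\nu$, where $\nu$ is a finitely supported signed measure whose negative part lies on small types. Add a multiple of the point mass at $\theta=0$ to make the total mass zero. Normalizing the positive and negative parts gives $\mu^+$ and $\mu^-$. ∎

**The instance.** Put $n=\lfloor T^{1/(4j-3)}\rfloor$. The options are an outside option $0$ and the pairs $(c,z)$ with $c\in\mathcal C$ and $z\in[n]^c$. There are $A_0\le1+mn^2$ of them. For now, option $0$ cannot be recommended. We remove this restriction at the end.

For each $x\in[n]^d$, one expert always advises
$$R_x=\{(c,x|_c):c\in\mathcal C\}.$$
Thus $K=n^{2j}\le T$. The loss is $\frac12\mathbf 1\{y=0\}$ on these slates. Every other slate is *penalized* and has loss $1$.

A type $\theta$ *placed at* $x$ is the logit user with weight $\theta_c/\kappa$ on $(c,x|_c)$ and the remaining weight on $0$. Let $\mu_x^\pm$ be the distributions of Lemma 2 placed at $x$.

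For a slate $R$, put $Z(R,x)=\{c:(c,x|_c)\in R\}$. With $Z=Z(R,x)$, a placed type chooses $(c,x|_c)$ with probability $w^{\mathbf 1\{c\in Z\}}h_{Z,c}(\theta)/\kappa$. So $\mu_x^+$ and $\mu_x^-$ induce the same choice law whenever $Z(R,x)\in\mathcal Z\setminus\{\mathcal C\}$. On $R_x$, the probability of option $0$ is smaller under $\mu_x^+$ by a constant $\beta>0$ independent of $n$.

Let $\upsilon$ be the point mass on the user with uniform weights. Define
$$\mu_0=\tfrac12\upsilon+\tfrac12n^{-d}\sum_x\mu_x^-,\qquad\mu_x=\mu_0+\varepsilon(\mu_x^+-\mu_x^-),\qquad\varepsilon=\tfrac12n^{-j}.$$
The placement of a small type depends on at most $j$ coordinates of $x$. Therefore $\mu_0\ge\frac12\upsilon+\varepsilon\mu_x^-$, and $\mu_x$ is a probability distribution. Let $\mathbb P_0$ and $\mathbb P_x$ describe the interaction when users are drawn independently from $\mu_0$ and $\mu_x$.

**Information.** Under $\mu_x$, every choice has probability at least $1/(2wA_0)$. So one round contributes at most $2wA_0(2\varepsilon)^2\le Cn^{2-2j}$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_x)$.

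A slate $R_{x'}$ with $x'\ne x$ contributes nothing, because $Z(R_{x'},x)=Z_J$ with $J=\{i:x_i=x_i'\}$. A penalized slate $R$ contributes only if $Z(R,x)$ has scope of size at least $j-1$. By a union bound over subsets of $R$, this happens for at most a fraction $2^mn^{1-j}$ of all $x$.

Let $N$ count the penalized rounds. By the chain rule,
$$n^{-d}\sum_x\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le Cn^{2-2j}\big(Tn^{-2j}+2^mn^{1-j}\,\mathbb E_0N\big)\le C'\big(n^{-1}+n^{3-3j}\,\mathbb E_0N\big).$$

**Regret.** By symmetry, all slates $R_x$ have the same mean loss under $\mu_0$, and it is at most $1/2$. So the regret under $\mathbb P_0$ is at least $\mathbb E_0N/2$. If $\mathbb E_0N\ge n^{3j-3}/(16C')$, this is $\Omega(n^{3j-3})$.

Otherwise, for large $T$, the average divergence is at most $1/8$. By Pinsker's inequality, the average over $x$ of the $\mathbb P_x$-probability of playing $R_x$ in a given round is at most $n^{-d}+1/4\le1/2$. Under $\mu_x$, every other slate is worse than $R_x$ by at least $\varepsilon\beta/2$. So for some $x$, the regret is at least $\varepsilon\beta T/4\ge\beta n^{3j-3}/8$.

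In both cases the regret is $\Omega(T^{(3j-3)/(4j-3)})$. By averaging, the same holds for some fixed sequence of users.

**The outside option.** Replace $0$ by $M$ ordinary options that share its weight equally and have its loss. Deleting these options from a slate changes the choice law by at most $\kappa m/M$ in total variation. It cannot increase the loss, since the slate was penalized. After deletion, a choice among the $M$ options is uniform and can be simulated. Any algorithm for the enlarged catalog therefore gives one for the restricted game, with regret larger by at most $T^2\kappa m/M$. Taking $M$ large completes the proof. ∎
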